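# Exact and Approximate Algorithms for EF1+fPO Allocations of Goods with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computation of allocations of indivisible goods that are envy-free up to one good (EF1) and fractionally Pareto-optimal (fPO). For additive valuations, Garg and Murhekar gave a pseudo-polynomial bound, and a strongly polynomial algorithm has since been found. We treat *separable concave* valuations, where goods come in copies of diminishing value. We also allow a matroid or polymatroid constraint on the goods handed out.

Let $\tau$ be the least total number of valuations and types of goods whose removal leaves an additive instance. We compute an EF1+fPO allocation in polynomial time when $\tau\le1$, and in pseudo-polynomial time for every fixed $\tau$. For fixed $\tau$ we also give a fully polynomial approximation scheme that keeps fPO exact. For unrestricted $\tau$, where the exact problem is known to be PPAD-hard, we compute a $1.21$-EF1 and fPO allocation in polynomial time. The previous factor was $5/4$, for a special case. When all marginal values are positive, we compute in polynomial time an fPO allocation that is equitable up to one good (EQ1). The running times use the recent polynomial-time algorithm for $\ell_\infty$-contractions.

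## 1 Introduction

When goods cannot be split, some envy may be unavoidable. The usual requirement is therefore EF1: an agent's envy must vanish once a single good is taken out of the envied bundle. The usual efficiency requirement is Pareto optimality (PO). Its strengthening fPO also excludes improvements by lotteries.

For additive valuations, these requirements are well understood. Caragiannis et al. [CKM+19] showed that EF1 and PO are compatible. Barman, Krishnamurthy and Vaish [BKV18] gave a pseudo-polynomial algorithm for EF1+PO. The main theorem of Garg and Murhekar [GM24] states a pseudo-polynomial bound for EF1+fPO, and a strongly polynomial algorithm is now known [DIM+26].

Additivity rules out the simplest form of diminishing returns, in which a second copy of a good is worth less than the first. Allowing it changes the complexity of the problem. Shah [Sha26] studied *goods with copies*, where each agent can use one copy of each type. He proved that computing an EF1+fPO allocation is PPAD-complete, and gave a polynomial-time algorithm for $5/4$-EF1 and fPO.

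We extend the theorem of [GM24] to separable concave valuations, which contain both models. Our running time depends on a parameter $\tau$ that measures the distance from additivity. Additive instances have $\tau=0$. We have $\tau\le1$ if one type of good has diminishing returns, which may differ across agents. We also have $\tau\le1$ if all non-additive agents share one valuation. Bounding $\tau$ does not bound the number of agents, goods or distinct valuations.

Table 1 lists the results. Each holds under an arbitrary polymatroid constraint on the total supply, given by a membership oracle. In particular, the first row covers additive valuations when the allocated goods must be independent in a matroid.

| Separable concave instances | Guarantee | Running time |
|---|---|---|
| $\tau\le1$ | EF1+fPO | polynomial (Theorem 3) |
| fixed $\tau$ | EF1+fPO | pseudo-polynomial (Theorem 3) |
| fixed $\tau$ | $(1+\varepsilon)$-EF1+fPO | polynomial in the input size and $1/\varepsilon$ (Theorem 3) |
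| any $\tau$ | $\alpha$-EF1+fPO, for fixed $\alpha>\frac{1+\sqrt2}{2}\approx1.2071$ | polynomial (Theorem 4) |
| any $\tau$, positive marginals | EQ1+fPO | polynomial (Theorem 5) |

*Table 1: Results. Marginal values are listed explicitly, in binary. All bounds use Theorem 1, which is quoted from a recent preprint.*

Our bounds are not strongly polynomial, so we do not improve on [DIM+26] for unconstrained additive instances.

### 1.1 Related Work

**Additive goods.** Certifying EF1 by comparing prices of bundles is due to [BKV18]. Mahara [Mah24] gave a polynomial algorithm for a fixed number of agents and reported a gap in the proof of [GM24]. We do not use that proof. The algorithm of [DIM+26], as described in [Sha26], searches for suitable agent weights. Section 3 takes the same viewpoint, for general threshold functions and matroids. Its rounding step follows the forest roundings of [CG18, BK19].

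**Concave valuations.** Chaudhury et al. [CCG+22] obtain $(2+\varepsilon)$-EF1 with approximate PO for separable concave valuations. Shah's factor $5/4$ comes from charging each winner the geometric mean of her weighted value and the price. The first stage of Section 5 uses his charge, and our improvement comes from the second stage. Searching a low-dimensional space of prices, as in Section 4, is a familiar idea for divisible goods [DK08].

**Other models.** EF1 and fPO can be incompatible for weighted matroid rank valuations, and EF1 and PO for submodular valuations [MS26]. Matroid constraints on the union of the bundles were studied in [GMT14].

## 2 Preliminaries

All norms are maximum norms, $e_g$ is a unit vector, and $a^+=\max(a,0)$.

**Problem setting.** There are $n$ agents and $m$ types of goods. Type $g$ has $k_g\ge1$ copies. A *bundle* is an integer vector $z$ with $0\le z\le k$. Agent $i$ has integer marginal values $v_{ig1}\ge\dots\ge v_{igk_g}\ge0$, and
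$$v_i(z)=\sum_g\sum_{r\le z_g}v_{igr}.$$
Let $|I|$ be the input length and $V=\max(2,\max_i v_i(k))$.

Agent $i$ is *linear* on $g$ if her $k_g$ marginals for $g$ are equal. A *cover* consists of a set $R$ of valuations and a set $D$ of types such that $i$ is linear on $g$ whenever $v_i\notin R$ and $g\notin D$. Let $\tau$ be the minimum of $|R|+|D|$. A minimum cover is a bipartite vertex cover, so it can be found in polynomial time.

**Allocations.** The *supply* is a discrete polymatroid $P$. This is a downward-closed family of bundles with the following property: if $z,z'\in P$ and $\sum_g z_g<\sum_g z'_g$, then $z+e_g\in P$ for some $g$ with $z_g<z'_g$. We assume that every $e_g$ lies in $P$, and we count a membership query as one step. The unconstrained model takes $P$ to be all bundles. If every $k_g=1$, then $P$ is a matroid.

An *allocation* is a tuple $x$ of bundles with $\sum_i x_i\in P$. It is *complete* if this sum is maximal in $P$. All our algorithms return complete allocations.

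**Fairness notions.** For $\alpha\ge1$, an allocation is *$\alpha$-EF1* if, for all $i,j$, deleting at most one copy from $x_j$ gives a bundle $z$ with $v_i(z)\le\alpha v_i(x_i)$. EF1 is the case $\alpha=1$. For EQ1, the requirement is $v_j(z)\le v_i(x_i)$.

**Pareto-optimality.** An allocation is *fPO* if no lottery over allocations gives every agent at least as much expected value and some agent more. For unconstrained additive instances, this is the usual definition by fractional allocations.

**Bids and prices.** A *unit* is a triple $u=(i,g,r)$ with $v_u:=v_{igr}>0$. It has owner $i(u)=i$ and type $g(u)=g$. Let $U$ be the set of units, $U_i$ those of agent $i$, and $K=|U|$. We assume $K\ge1$. For $S\subseteq U$, write $S_i=S\cap U_i$ and $v(S)=\sum_{u\in S}v_u$.

A set of units is *independent* if its vector of type counts lies in $P$. This defines a matroid. A set *spans $g$* if it spans an additional element of type $g$. Type $g$ is *free* if $U$ does not span it.

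Given weights $\lambda\in\mathbb R^n_{>0}$, the *bid* of $u$ is $b_u=\lambda_{i(u)}v_u$. Free types have price $0$. Every other type has price
$$p_g=\max_{S\text{ spans }g}\ \min_{u\in S}b_u .$$
Write $p_u=p_{g(u)}$ and $p(z)=\sum_g p_gz_g$. Prices are monotone in $\lambda$ and homogeneous of degree one. Hence $\ln p_g$ is $1$-Lipschitz in $\ln\lambda$ for non-free $g$.

The greedy algorithm scans the units in some order and accepts those not spanned by their predecessors. Its output $W$ is *$\lambda$-greedy* if the bids are non-increasing in that order. The allocation $x(W)$ gives each agent one copy for each of her units in $W$, and then adds copies arbitrarily until it is complete. The added copies have free types.

**Lemma 1.** *Let $W$ be $\lambda$-greedy and $x=x(W)$.*

*(a) We have $b_u\ge p_u$ for $u\in W$, and $b_u\le p_u$ for $u\notin W$.*

*(b) We have $v_i(x_i)=v(W_i)$ for all $i$, and $x$ is fPO.*

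*(c) Every bundle $z$ satisfies $\lambda_i(v_i(z)-v_i(x_i))\le p(z)-p(x_i)$.*

*(d) If $i$ is linear on $g$, then $b_u\le p_g$ for all her units of type $g$.*

*Proof.* (a) A unit is rejected exactly when its predecessors span its type. This happens if $b_u<p_u$, and when it happens we have $p_u\ge b_u$.

(b) By (a), an agent's accepted units of each type are her most valuable ones, and all units of free types are accepted. Thus $v_i(x_i)=v(W_i)$. Every allocation $x'$ gives an independent set with total bid $\sum_i\lambda_iv_i(x_i')$. The greedy algorithm maximizes the total bid, so $x$ maximizes this weighted sum. The weights are positive, so $x$ is fPO.

(c) We have $\lambda_iv_i(z)-p(z)\le\sum_{u\in U_i}(b_u-p_u)^+$. By (a) and (b), equality holds for $z=x_i$.

(d) If she has any units of type $g$, she has $k_g$ of them. They have equal bids and span $g$. ∎

**Example.** Take two agents and two types, with four copies each and no supply constraint. The marginals for the first type are $(3,3,0,0)$ for agent 1 and $(1,1,0,0)$ for agent 2. All marginals for the second type are $1$, so $\tau=1$. At $\lambda=(1,1)$, both prices are $1$ and the allocation $x_1=(2,0)$, $x_2=(2,4)$ is greedy. Both agents have total bid $6$. Yet agent 1 values $x_2$ at $7$ or more after any single deletion. Thus balancing bids, which suffices for additive valuations, does not give EF1 here.

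**Contractions.** We use the following result, due to OpenAI and presented by Fearnley.

**Theorem 1** ([Fea26, Theorem 4.1]). *Let $H:[0,1]^n\to[0,1]^n$ satisfy $\|H(y)-H(y')\|\le(1-\gamma)\|y-y'\|$. Given rationals $\gamma,\eta\in(0,1)$ and query access to $H$, one can find $y$ with $\|H(y)-y\|\le\eta$. The time and number of queries are polynomial in $n$ and the encoding lengths of $\gamma$ and $\eta$.*

By rescaling, this applies to any cube. The point found is within $\eta/\gamma$ of the unique fixed point.

## 3 Finding fPO allocations that meet thresholds up to one good

All our algorithms call one subroutine. Its input consists of an integer $T\ge1$, a rational precision $\zeta\in(0,1]$, and *threshold functions* $h_i:2^{U_i}\to[-T,T]$. These must be non-increasing under inclusion, and computable to any number of bits in polynomial time. One may read $h_i(S)$ as the value of $\ln\lambda_i$ at which agent $i$ becomes content with $S$.

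Set
$$\xi=\frac{\zeta}{6nV^n},\qquad \rho=\frac{\xi}{2^{K+1}},\qquad \Delta=\frac{\rho}{2K},\qquad \gamma=\frac{\Delta}{4T}.$$

We first make the data rational. Let $\xi'=\xi/(2K+1)$. Compute $h_i(S)$ to within $\xi'$, subtract $2\xi'|S|$, and clip to $[-T,T]$. The resulting function $\tilde h_i$ is non-increasing and within $\xi$ of $h_i$.

Number the units $1,\dots,K$, and choose $a_u\in\xi\mathbb Z+2^{u-1}\rho$ with $|a_u-\ln v_u|\le\xi$. Then
$$\text{every nonempty signed sum of distinct }a_u\text{ has absolute value at least }\rho. \tag{1}$$
Indeed, such a sum divided by $\rho$ is an integer that is nonzero modulo $2^{K+1}$.

For $y\in\mathbb R^n$, the *score* of $u$ is $y_{i(u)}+a_u$. Let $G(y)$ be the greedy output for decreasing scores, with ties broken by number. Define
$$F_i(y)=\inf\{t: t\ge\tilde h_i(G_i(t,y_{-i}))\}\in[-T,T],\qquad H(y)=(1-\gamma)F(y)+\tfrac\Delta2\mathbf 1 .$$

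> **Algorithm 1**
> 1. Compute $y$ within $\Delta/10$ of the fixed point of $H$ on $[-T-1,T+1]^n$.
> 2. Sort the units by score. Cut the list into *classes* wherever consecutive scores differ by more than $\Delta$.
> 3. Starting from $W=G(y)$, make the exchanges within classes described in Lemma 4.
> 4. Return $x(W)$ and $y$.

**Lemma 2.** *Step 1 takes polynomial time, and for every $i$,*
$$\tilde h_i(G_i(y))\le y_i<\tilde h_i(G_i(y-\Delta e_i))+\Delta. \tag{2}$$
*If a second run has the same $T,\zeta$ and thresholds $h'\le h+c$ with $c\ge0$, then $y'\le y+(c+3\xi)\mathbf 1$.*

*Proof.* Suppose $y_i$ increases at least as much as every other coordinate. Then no unit of $i$ gains a predecessor, so $G_i$ can only grow. In particular, the set defining $F_i(y)$ is upward closed. It also follows that for any $d\ge0$ and any $y,y'$,
$$\tilde h'\le\tilde h+d\ \text{ and }\ y'\le y+d\mathbf 1\quad\Longrightarrow\quad F'(y')\le F(y)+d\mathbf 1. \tag{3}$$
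Indeed, $G_i(t+d,y'_{-i})\supseteq G_i(t,y_{-i})$. So if $t$ belongs to the set defining $F_i(y)$, then $t+d$ belongs to the set defining $F'_i(y')$.

Taking $\tilde h'=\tilde h$ shows that $F$ is nonexpansive. Thus $H$ is a $(1-\gamma)$-contraction of the cube.

The set $G_i(t,y_{-i})$ is constant on the open intervals between at most $K^2$ breakpoints. The value $F_i(y)$ is the minimum of $\max(l,\tilde h_i(S))$ over these intervals, where $l$ is the left endpoint (possibly $-\infty$) and $S$ is the corresponding set. Hence $H$ can be evaluated exactly in polynomial time, and Theorem 1 applies.

The fixed point $y^*$ satisfies $\Delta/4\le y_i^*-F_i(y^*)\le3\Delta/4$. Therefore $0<y_i-F_i(y)<\Delta$, which gives (2).

Finally, let $d=\max_i(y_i'^*-y_i^*)$. If $d>c+2\xi$, then (3) gives $d\le(1-\gamma)d$, a contradiction. The two approximation errors add at most $\Delta/5\le\xi$. ∎

Form the bipartite multigraph on agents and classes in which each unit joins its owner to its class. Call an order of the units *admissible* if it keeps the classes in their sorted order.

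**Lemma 3.** *This multigraph is a forest. There are weights $\lambda$ with $y_i-3n\xi\le\ln\lambda_i\le y_i$ for which every admissible order has non-increasing bids.*

*Proof.* Suppose there is a cycle, possibly of length two. At each of its classes, subtract the scores of the entering and leaving units. The sum of these differences has absolute value at most $K\Delta<\rho$. The terms $y_i$ cancel, contradicting (1).

For each ordered pair of units $u,w$ such that the class of $u$ is not later than that of $w$, draw an arc from $i(u)$ to $i(w)$ with length
$$\ell_{uw}=y_{i(u)}+\ln v_u-y_{i(w)}-\ln v_w\ge-K\Delta-2\xi\ge-3\xi .$$
A simple cycle or loop has length at least $-3n\xi>-V^{-n}$. Its length is also the logarithm of a ratio of positive integers bounded by $V^n$. A negative such logarithm is at most $-V^{-n}$. Hence there are no negative cycles.

Let $d_i\in[-3n\xi,0]$ be the least length of a walk ending at $i$, allowing the empty walk. Put $\ln\lambda_i=y_i+d_i$. The inequality $d_{i(w)}\le d_{i(u)}+\ell_{uw}$ says that $b_w\le b_u$. ∎

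Call a unit *sure* if it is accepted under every admissible order.

**Lemma 4.** *In polynomial time, one can find the greedy output $W$ of an admissible order and sets $W_i^-\subseteq W_i$ such that*
$$\tilde h_i(W_i)\le y_i\le\tilde h_i(W_i^-)+\Delta .$$
*Each $W_i\setminus W_i^-$ is empty or consists of one unit that is not sure.*

*Proof.* For a class $C$, contract all earlier classes and restrict the matroid to $C$. The outputs of admissible orders are exactly the unions of one basis from each of these minors. The sure units are their coloops. So an accepted unit that is not sure can be exchanged for a rejected unit of the same class.

Every sure unit $u$ of agent $i$ belongs to $G_i(y-\Delta e_i)$. To see this, note that after her scores fall by $\Delta$, the unit $u$ still precedes all later classes. It is not spanned by the other units of its own and earlier classes.

Root each tree of the forest at an agent. Start from $W=G(y)$ and process the agents from the roots down. When agent $i$ is processed, go through her accepted units that lie in child classes and are not sure. For each such unit $u$:

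- If $y_i\ge\tilde h_i(W_i\setminus\{u\})$, exchange $u$ for another unit of its class.
- Otherwise, set $W_i^-=W_i\setminus\{u\}$ and stop processing $i$.

If the list is exhausted, let $W_i^-$ be the set of her sure units.

A unit added in an exchange belongs to a child of the class, who has not yet been processed. Thus $W_i\supseteq G_i(y)$ when the processing of $i$ starts, and $W_i$ does not change after it ends. By (2) and the exchange rule, $y_i\ge\tilde h_i(W_i)$ throughout.

If processing stops early, then $y_i<\tilde h_i(W_i^-)$. Otherwise, the only unit of $W_i$ that can fail to be sure is the edge to her parent class. In this case $W_i^-\subseteq G_i(y-\Delta e_i)$, and (2) gives the upper bound. ∎

Since $6n\xi\le\zeta$, these lemmas combine as follows.

**Theorem 2.** *Algorithm 1 runs in time polynomial in $|I|$ and the encoding lengths of $T$, $\zeta$ and the thresholds. There are weights $\lambda$ with $\|\ln\lambda-y\|\le\zeta$ for which the following hold.*

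*(i) $W$ is $\lambda$-greedy, so $x=x(W)$ is fPO. Each $W_i\setminus W_i^-$ has at most one unit, and such a unit has $b_u=p_u$.*

*(ii) For all $i$, we have $h_i(W_i)-\zeta\le\ln\lambda_i\le h_i(W_i^-)+\zeta$.*

*(iii) If a second run has the same $T,\zeta$ and thresholds $h'\le h+c$ with $c\ge0$, then $\ln\lambda_i'\le\ln\lambda_i+c+\zeta$ for all $i$.*

The equality in (i) follows from Lemma 1(a), because the unit is accepted under one admissible order and rejected under another.

Let $x_j^-$ be $x_j$ without the copy corresponding to $W_j\setminus W_j^-$, if there is one. By (i), that unit is a least valuable accepted unit of its type for $j$. Hence
$$v_j(x_j^-)=v(W_j^-),\qquad p(x_j^-)=\sum_{u\in W_j^-}p_u .$$

## 4 Finding EF1+fPO allocations

By Lemma 1(c), we would like every $x_i$ to cost at least $1$ and every $x_j^-$ to cost at most $1$. Thresholds cannot express this directly, because prices depend on the other agents' weights. We show that $\tau$ estimated numbers supply the missing information, and that the resulting weights vary slowly with the estimates.

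Fix a minimum cover $(R,D)$ and $\varepsilon\in(0,1]$, where we may assume that $1/\varepsilon$ is an integer. Put
$$T=\lceil\log_2V\rceil+2,\quad \delta=\frac\varepsilon{12},\quad \eta=\frac{\delta}{K+1},\quad \Lambda=\frac{8K}{\varepsilon},\quad \mu=\Big\lceil\frac{8\Lambda(K+1)T}{\delta\eta}\Big\rceil^{-1}.$$
Choose $\zeta$, of polynomial encoding length, with $\Lambda\zeta\le\eta/16$ and $(e^{T+1}V+1)\zeta\le\delta$.

**Estimates.** A point $\theta\in[0,2/\varepsilon]^\tau$ has a coordinate $q_g$ for each $g\in D$ and a coordinate for each valuation in $R$. Let $s_i$ be the coordinate of $v_i$ if $v_i\in R$, and $0$ otherwise. Define
$$f_i(S,t)=\sum_{u\in S:\,g(u)\in D}q_{g(u)}+e^t\sum_{u\in S:\,g(u)\notin D}v_u-s_i+\frac{\delta t}{T}.$$
Let $h_i^\theta(S)$ be the root of $f_i(S,t)=1$, clipped to $[-T,T]$. The function $f_i$ is non-decreasing in $S$ and has slope at least $\delta/T$ in $t$. So these are threshold functions, computable by bisection, and
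$$|h_i^\theta(S)-h_i^{\theta'}(S)|\le\frac{(K+1)T}{\delta}\|\theta-\theta'\|. \tag{4}$$

**Targets.** The *surplus* of agent $i$ at weights $\lambda$ is
$$\pi_i=\sum_{u\in U_i:\,g(u)\notin D}(b_u-p_u)^+.$$
It is zero if $v_i\notin R$, by Lemma 1(d). The estimates should match the truncated quantities
$$\bar p_g=\min\Big(p_g,\frac2\varepsilon\Big),\qquad \bar\pi_i=\min\Big(\frac2\varepsilon,\ \sum_{u\in U_i:\,g(u)\notin D}\frac{(b_u-p_u)^+}{\max(1,p_u/2)}\Big)\le\pi_i .$$

Both are $\Lambda$-Lipschitz in the logarithms of the bids and nonzero prices, and hence in $\ln\lambda$. This is immediate for $\bar p_g$. For $\bar\pi_i$, we may also truncate each summand at $2/\varepsilon$. Where a summand lies strictly between $0$ and $2/\varepsilon$, its gradient in $(\ln b,\ln p)$ has $\ell_1$-norm $b+p\le4+2/\varepsilon$ if $p<2$, and $4b/p\le4+4/\varepsilon$ if $p>2$.

Run Algorithm 1 on $h^\theta$. Let $\Phi(\theta)$ list the resulting $\bar p_g$ for $g\in D$, and $\bar\pi_i$ for one fixed agent with each valuation in $R$. From the output $y$, compute a rational point $\tilde\Phi(\theta)\in[0,2/\varepsilon]^\tau$ within $\eta/8$ of $\Phi(\theta)$.

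> **Algorithm 2**
> 1. On the grid of mesh $\mu$ in $[0,2/\varepsilon]^\tau$, find $\theta$ with $\|\tilde\Phi(\theta)-\theta\|\le3\eta/4$. Use bisection if $\tau=1$ and enumeration if $\tau\ge2$. If $\tau=0$, there is nothing to choose.
> 2. Return the allocation computed for $h^\theta$.

**Lemma 5.** *Step 1 succeeds after $(KT/\varepsilon)^{O(\tau)}$ calls to Algorithm 1. For $\tau\le1$, it needs $O(\log(KT/\varepsilon))$ calls.*

*Proof.* Let $\theta,\theta'$ be grid points at distance at most $\mu$. By (4) and Theorem 2(iii),
$$\|\tilde\Phi(\theta)-\tilde\Phi(\theta')\|\le\Lambda\Big(\frac{(K+1)T\mu}{\delta}+\zeta\Big)+\frac\eta4\le\frac\eta2 .$$
Triangulate the grid cells and extend $\tilde\Phi$ affinely. By Brouwer's theorem, the extension has a fixed point. Any vertex $\theta$ of a simplex containing it satisfies $\|\tilde\Phi(\theta)-\theta\|\le\eta/2+\mu\le3\eta/4$. The grid has $(KT/\varepsilon)^{O(\tau)}$ points.

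For $\tau=1$, we have $\tilde\Phi(0)\ge0$ and $\tilde\Phi(2/\varepsilon)\le2/\varepsilon$. Bisection finds adjacent points $\theta<\theta'$ with $\tilde\Phi(\theta)\ge\theta$ and $\tilde\Phi(\theta')\le\theta'$. Then $0\le\tilde\Phi(\theta)-\theta\le\eta/2+\mu$. ∎

From now on, consider the run for the chosen $\theta$.

**Lemma 6.** *We have $|q_g-\bar p_g|\le\eta$ for $g\in D$, and $|s_i-\bar\pi_i|\le\eta$ for every agent $i$.*

*Proof.* We have $\|\Phi(\theta)-\theta\|\le7\eta/8$, and $s_i=\bar\pi_i=0$ when $v_i\notin R$. It remains to compare agents $i,j$ with the same valuation. They have the same threshold function once their units are identified.

Suppose $\lambda_j>\lambda_i$. For each $u\in W_i$, the corresponding unit of $j$ bids strictly above its price, so it lies in $W_j^-$. Therefore $h_j^\theta(W_j^-)\le h_i^\theta(W_i)$, and Theorem 2(ii) gives $\ln\lambda_j\le\ln\lambda_i+2\zeta$. Hence $|\bar\pi_i-\bar\pi_j|\le2\Lambda\zeta\le\eta/8$. ∎

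**Lemma 7.** *The returned allocation is $(1+\varepsilon)$-EF1.*

*Proof.* Let $S$ be $W_i$ or $W_i^-$. It contains every unit of $i$ that bids above its price, and none that bids below. So the bids of its units with types outside $D$ sum to their prices plus $\pi_i$. Define
$$E_i(S)=\sum_{u\in S:\,g(u)\in D}\bar p_{g(u)}+\sum_{u\in S:\,g(u)\notin D}p_u+(\pi_i-\bar\pi_i).$$
By Lemma 6 and $|\ln\lambda_i|\le T+1\le 2T$,
$$|f_i(S,\ln\lambda_i)-E_i(S)|\le(K+1)\eta+2\delta=3\delta. \tag{5}$$
Also, changing $t$ by $\zeta$ within $[-T-1,T+1]$ changes $f_i$ by at most $\delta$.

We first show that every agent $j$ satisfies
$$p(x_j^-)\le1+4\delta<2. \tag{6}$$
If $h_j^\theta(W_j^-)=-T$, then $\lambda_j\le e^{1-T}\le1/V$, and so $p(x_j^-)\le\lambda_jV\le1$. Otherwise, Theorem 2(ii) gives $f_j(W_j^-,\ln\lambda_j)\le1+\delta$. By (5), $E_j(W_j^-)\le1+4\delta<2$. All its terms are nonnegative, so none of its prices is truncated, and (6) follows.

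Now fix $i$. If $h_i^\theta(W_i)=T$, then $\lambda_i\ge2$. Lemma 1(c) and (6) give $v_i(x_j^-)-v_i(x_i)<1$. By integrality, $v_i(x_j^-)\le v_i(x_i)$.

Otherwise $f_i(W_i,\ln\lambda_i)\ge1-\delta$, so $E_i(W_i)\ge1-4\delta$. We claim that
$$p(x_i)+\varepsilon\lambda_iv_i(x_i)\ge1+4\delta. \tag{7}$$
If $W_i$ contains a unit of price at least $2$, or if $\pi_i\ge2/\varepsilon$, then the left side is at least $2$. If neither holds, no truncation affects $E_i(W_i)$, so $p(x_i)=E_i(W_i)$. Since $\lambda_iv_i(x_i)\ge p(x_i)$, the left side is then at least $(1+\varepsilon)(1-4\delta)\ge1+4\delta$.

Lemma 1(c), (6) and (7) give $v_i(x_j^-)\le(1+\varepsilon)v_i(x_i)$. ∎

Each call to Algorithm 1 takes time polynomial in $|I|$ and $\log(1/\varepsilon)$. For $\varepsilon=1/(V+1)$, integrality turns $(1+\varepsilon)$-EF1 into EF1. This proves our main result.

**Theorem 3.** *For separable concave valuations and any polymatroid supply:*

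1. *If $\tau\le1$, an EF1+fPO allocation can be computed in polynomial time.*
2. *An EF1+fPO allocation can be computed in time $(|I|\,V)^{O(\tau+1)}$.*
3. *For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-EF1 and fPO allocation can be computed in time $(|I|/\varepsilon)^{O(\tau+1)}$.*

## 5 Finding approximately EF1 and fPO allocations for arbitrary $\tau$

For large $\tau$, the grid is too big to search. We instead locate all prices within a small constant factor, and then use a charge designed for that range.

Fix a rational $\alpha=1+\beta$ with $\frac{1+\sqrt2}{2}<\alpha\le\frac54$, and let $d$ be its denominator. Put $A=2\sqrt{\alpha\beta}$ and $a=\ln A$. The bounds on $\alpha$ give $1<A\le\alpha$. Set
$$T=\lceil\log_2\max(V,4d)\rceil+1,\qquad L=2T+4.$$
Choose a rational $\sigma\in[a/(16L),a/(8L)]$. Choose $\zeta$, of polynomial encoding length, with $\zeta\le\sigma a/40$ and $4\zeta e^{T+1}<1/d$.

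For a vector $\theta$ indexed by the non-free types, let $q_g=e^{\theta_g}$. Let $q_g=0$ for free types, and write $q_u=q_{g(u)}$. The first stage charges the geometric mean $\sqrt{b_uq_u}$, following [Sha26]. Its thresholds are
$$h_i^\theta(S)=-2\ln\sum_{u\in S}\sqrt{v_uq_u},\quad\text{clipped to }[-T,T],$$
where $\ln0=-\infty$. Let $p^\theta$ be the resulting prices of the non-free types. From the output of Algorithm 1, compute a rational vector $\Psi(\theta)$ within $2\zeta$ of $\ln p^\theta-a\mathbf 1$.

The second stage uses the charge
$$c(b,q)=\min\big(\alpha\sqrt{bq},\ \alpha q+\beta b\big).$$
Let $h_i(S)$ be the root of $\sum_{u\in S}c(e^tv_u,q_u)=\alpha$, clipped to $[-T,T]$. If the sum is identically zero, put $h_i(S)=T$. Otherwise, for $\|\theta\|\le L$, its slope on $[-T,T]$ is at least $2^{-O(T)}$, so bisection computes $h_i(S)$.

> **Algorithm 3**
> 1. Start from $\theta=0$ and repeat $\theta\leftarrow(1-\sigma)\Psi(\theta)$ for $s$ rounds, where $s=O(\sigma^{-1}\log L)$ satisfies $(1-\sigma)^sL\le a/8$.
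> 2. With the resulting $q$, run Algorithm 1 on the thresholds $h$ and return its allocation.

**Lemma 8.** *The prices in Step 2 satisfy $q_g\le p_g\le\alpha^2q_g$ for all $g$.*

*Proof.* For free types all three numbers are zero, so consider the other types. We have $|h_i^\theta(S)-h_i^{\theta'}(S)|\le\|\theta-\theta'\|$. Theorem 2 therefore gives
$$\|\Psi(\theta)-\Psi(\theta')\|\le\|\theta-\theta'\|+5\zeta,\qquad \|\Psi(\theta)\|\le L.$$
By induction, the iterates satisfy $\|\theta^{(r+1)}-\theta^{(r)}\|\le(1-\sigma)^rL+5\zeta/\sigma$. This is at most $a/4$ for $r=s$. The final $\theta$ thus has $\|\Psi(\theta)-\theta\|\le a/4+\sigma L\le3a/8$. Since $2\zeta\le a/8$,
$$a/2\le\ln p_g^\theta-\ln q_g\le3a/2. \tag{8}$$

The arithmetic–geometric mean inequality gives $A\sqrt{bq}\le c(b,q)\le\alpha\sqrt{bq}$. Consequently,
$$h^\theta\le h\le h^\theta+2\ln(\alpha/A).$$
By Theorem 2(iii) and the monotonicity and homogeneity of prices,
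$$-\zeta\le\ln p_g-\ln p_g^\theta\le2\ln\alpha-2a+\zeta .$$
Adding (8) and using $\zeta\le a/2$ proves the lemma. ∎

Write $c(S)=\sum_{u\in S}c(b_u,q_u)$, using the bids of Step 2.

**Lemma 9.** *For all agents $i,j$,*
$$\lambda_i\big(v_i(x_j^-)-\alpha v_i(x_i)\big)\le c(W_j^-)-c(W_i).$$

*Proof.* We prove the inequality type by type. For a free type, the right side is zero. The left side is at most zero, since all of $i$'s units of that type are accepted.

Fix a non-free type $g$ with price $p$ and estimate $q$. By Lemma 8, $\alpha\sqrt{pq}\ge\max(p,\alpha q)$. Also $(1-\beta)p\le(1-\beta^2)\alpha q\le\alpha q$, so $\alpha q+\beta p\ge\max(p,\alpha q)$. Every unit of this type in $W_j^-$ bids at least $p$, so its charge is at least $\max(p,\alpha q)$.

Let $b_r=\lambda_iv_{igr}$. The accepted bids of $i$ for this type are the $b_r$ with $r\le x_{ig}$. Compare the two sides for each copy index $r$.

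- If both $x_i$ and $x_j^-$ have an $r$th copy, its left contribution is $-\beta b_r\le\alpha q-c(b_r,q)$.
- If only $x_j^-$ has one, its left contribution is $b_r\le p$, by Lemma 1(a).
- If only $x_i$ has one, then $b_r\ge p\ge q$. Its left contribution is $-\alpha b_r\le-c(b_r,q)$.

In each case, this is at most the contribution to the right side. ∎

**Theorem 4.** *Fix $\alpha>\frac{1+\sqrt2}{2}$. For separable concave valuations and any polymatroid supply, an $\alpha$-EF1 and fPO allocation can be computed in polynomial time.*

*Proof.* By decreasing $\alpha$, we may assume that it is rational and at most $5/4$. Algorithm 3 makes polynomially many calls to Algorithm 1, and its output is fPO.

Multiplying a bid by $e^\zeta$ multiplies its charge by at most $e^\zeta$. If $h_j(W_j^-)>-T$, Theorem 2(ii) therefore gives $c(W_j^-)\le\alpha e^\zeta$. If $h_j(W_j^-)=-T$, then $\lambda_j\le1/V$. Accepted units have $b_u\ge q_u$, so in this case $c(W_j^-)\le\alpha\lambda_jV\le\alpha$. In both cases, $c(W_j^-)\le\alpha e^\zeta<4$.

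Let $X=v_i(x_j^-)-\alpha v_i(x_i)$. If $h_i(W_i)=T$, then $\lambda_i\ge4d$, and Lemma 9 gives $X<1/d$. Otherwise $c(W_i)\ge\alpha e^{-\zeta}$, so
$$X\le\frac{\alpha(e^\zeta-e^{-\zeta})}{\lambda_i}\le4\zeta e^{T+1}<\frac1d .$$
Since $X$ is an integer multiple of $1/d$, it is at most zero. ∎

**Remark.** The model of [Sha26] has $k_g\le n$ and marginals $(v_{ig},0,\dots,0)$. Each agent then has at most one unit of each type, and $x(W)$ can be completed without giving anyone a second copy. Theorem 4 thus improves the polynomial-time factor in [Sha26, Theorem 5] from $1.25$ to $1.21$.

## 6 Finding EQ1+fPO allocations

For EQ1, each agent's bundle is measured by her own valuation, so no price estimates are needed. Let $B=\lceil\log_2V\rceil+2$. Run Algorithm 1 with
$$h_i(S)=B\,(V-v(S)),\qquad T=BV,\qquad \zeta=\tfrac12 .$$
This gives a polynomial-time extension of the pseudo-polynomial EQ1 theorem of [GM24].

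**Theorem 5.** *For separable concave valuations with all marginals positive, and any polymatroid supply, an EQ1+fPO allocation can be computed in polynomial time.*

*Proof.* The running time and fPO follow from Theorem 2. Suppose $v_j(x_j^-)>v_i(x_i)$. Then $i\ne j$ and $v(W_j^-)\ge v(W_i)+1$. Theorem 2(ii) gives $\ln\lambda_i-\ln\lambda_j\ge B-1>\ln V$. So every bid of $i$ exceeds every bid of $j$.

Take $u\in W_j^-$, and let $g$ be its type. Agent $i$ has $k_g$ units of this type, and at most $k_g-1$ of them are accepted. A rejected one, $w$, satisfies $b_w\le p_g\le b_u$ by Lemma 1(a). This is a contradiction. ∎

## 7 Discussion

The pseudo-polynomial bound for EF1+fPO extends from additive instances to separable concave instances with any fixed $\tau$, under any polymatroid supply. For $\tau\le1$, the bound is polynomial. By [Sha26, Theorem 4], an exact polynomial-time algorithm for all $\tau$ would solve every problem in PPAD in polynomial time.

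Two questions remain open. We do not know whether exact EF1+fPO can be computed in polynomial time for a fixed $\tau\ge2$, since our search then needs a grid whose size depends on $V$. We also do not know the best polynomial-time approximation factor for unrestricted $\tau$. Our analysis stops at $(1+\sqrt2)/2$, and we prove no matching lower bound.

## References

- [BK19] S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. AAAI 2019.
- [BKV18] S. Barman, S. K. Krishnamurthy and R. Vaish. Finding fair and efficient allocations. EC 2018.
- [CCG+22] B. R. Chaudhury, Y. K. Cheung, J. Garg, N. Garg, M. Hoefer and K. Mehlhorn. Fair division of indivisible goods for a class of concave valuations. *JAIR* 74:111–142, 2022.
- [CG18] R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. *SIAM Journal on Computing*, 2018.
- [CKM+19] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM TEAC*, 2019.
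- [DIM+26] The 2026 work giving a strongly polynomial algorithm for additive goods, cited under this key in [Sha26]. Our account of it follows [Sha26].
- [DK08] N. R. Devanur and R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. FOCS 2008.
- [Fea26] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.
- [GM24] J. Garg and A. Murhekar. Computing Pareto-optimal and almost envy-free allocations of indivisible goods. *JAIR*, 2024. arXiv:2204.14229.
- [GMT14] L. Gourvès, J. Monnot and L. Tlilane. Near fairness in matroids. ECAI 2014.
- [Mah24] R. Mahara. A polynomial-time algorithm for fair and efficient allocation with a fixed number of agents. arXiv:2411.01810.
- [MS26] S. Mackenzie and M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811.
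- [Sha26] N. Shah. Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895.
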